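\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\gcom}{\gamma_{\rm com}}
\newcommand{\gquad}{\gamma_{\rm quad}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}
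\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\title{On common storage functions of discrete-time\\ impedance and scattering passive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Impedance passivity and scattering passivity of a linear discrete-time system are each characterized by a linear matrix inequality. We ask when one storage function, quadratic or not, serves both supply rates. For real, asymptotically stable one-port systems that approach the boundary of positive realness at a single nondegenerate frequency $\omega$, we find the exact asymptotics of the least output attenuation that permits a common storage function. Its ratio to the attenuation needed for a common quadratic one tends to $2/q$ if $\omega/\pi=p/q$ in lowest terms, and to $0$ if $\omega/\pi$ is irrational. Hence no semialgebraic criterion for a common storage function exists, already for one port and two states. For a fixed large number of ports the problem is undecidable, even for systems that are strictly passive in both senses.
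\end{abstract}

\section{Introduction}
Linear discrete-time systems of the form
\begin{align}\label{sys}
x_{k+1}=Ax_k+Bu_k,\quad y_k=Cx_k+Du_k,
\end{align}
with real coefficients, $x_k\in\dR^n$ and $u_k,y_k\in\dR^m$, can be passive with respect to two classical supply rates, the \emph{impedance} and the \emph{scattering supply rate}
\[
s_{imp}(u,y)=2u^\top y,\qquad s_{sca}(u,y)=\|u\|^2-\|y\|^2 .
\]
Cherifi, Gernandt, Hinsen and Mehrmann \cite{CGHM} develop the two theories in parallel, also for completely causal descriptor systems, which they reduce to \eqref{sys}. For a controllable system, each kind of passivity is equivalent to a Kalman-Yakubovich-Popov (KYP) inequality and to a pointwise condition on the transfer function, namely positive or bounded realness. Each is preserved by the Tustin discretization with any step size. A positive definite solution of the scattering KYP inequality is the Hamiltonian of a port-Hamiltonian (pH) representation, and the external Cayley transform, which exchanges the two supply rates, carries this notion over to the impedance case.

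A minimal system that is positive real and bounded real thus has a Hamiltonian for each supply rate, and one may ask whether a single energy function satisfies both balance inequalities. Such a function does not increase as long as, in each time step, the termination of the ports satisfies $u_k^\top y_k\leq0$ or $\|u_k\|\leq\|y_k\|$, however the two cases alternate. The related work on discrete-time pH representations in \cite{BPV,CGHM2,MVD} treats one supply rate at a time, and we are not aware of an earlier study of this question.

The closest results belong to the theory of switched systems. Gains and dissipativity under switching are studied in \cite{Hes,LeeD,ZhaH}. In \cite{DayM} it is shown that common Lyapunov functions cannot always be chosen quadratic. In \cite{Koz}, rotations by rational angles are used to prove that stability under arbitrary switching is not a semialgebraic property, and in \cite{ProJ} Diophantine properties of an angle govern the growth of matrix products. In \cite{BloT}, boundedness of all products of two matrices is shown to be undecidable by a reduction from weighted automata. We use both of these ideas, resonance and the encoding of automata. The results themselves do not apply here, since they rely on a free choice of the modes, while we have one time-invariant system and two prescribed supply rates.

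In this manuscript we show that the characterizations of \cite{CGHM} do not extend to common storage functions, and we measure the failure. All systems are controllable and asymptotically stable. Let $m=1$, and let $\gcom(\Tc)$ be the least $\gamma$ for which the transfer function $\Tc/\gamma$ has a common storage function. Suppose that $\re\Mc(e^{i\theta})$ is positive on $[0,\pi]$ except at one point $\omega\in(0,\pi)$, near which it behaves like $\kappa(\theta-\omega)^2$ with $\kappa>0$, and that $\Mc(e^{i\omega})=i\mu\neq0$. Our first main result is
\[
\gcom(\Mc+\nu)\sim\frac{2\mu^2}{\displaystyle\min_{q=1,2,\ldots}\big(q\nu+\kappa\sin^2(q\omega)/q\big)}\qquad\text{as }\nu\downarrow0 .
\]
For two separate storage functions a bounded $\gamma$ suffices, and a common quadratic one requires $\gamma\sim\mu^2/\nu$. The formula above gives $2\mu^2/(q\nu)$ if $\omega/\pi$ has the denominator $q$, and the order $\nu^{-3/4}$ if $\omega/\pi$ is a quadratic irrational. This rules out every test of KYP type, already for $n=2$. Our second main result is that no algorithm decides the existence of a common storage function for systems $y_k=Du_k+Cu_{k-1}$ with rational coefficients and $m=867$ ports.

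Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:quad} we settle the elementary case of quadratic storage functions for one port. The asymptotic formula is proved in Section~\ref{sec:asym} and applied to the Tustin discretization in Section~\ref{sec:tustin}. Undecidability is the subject of Section~\ref{sec:undec}.

\section{Notation and preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and for the norm of the space $\ell^2$ of square summable sequences indexed by $\dZ$. Furthermore, $t_+=\max\{t,0\}$, $(\nabla a)_k=a_{k+1}-a_k$, and $f\sim g$ means $f/g\to1$. A set is \emph{semialgebraic} if it is a finite union of solution sets of finitely many polynomial equations and inequalities, and a function is semialgebraic if its graph is. By the Tarski--Seidenberg theorem, every set defined from semialgebraic sets by a first-order formula is semialgebraic, and first-order sentences over $\dR$ with rational coefficients can be decided by an algorithm, see \cite{BPR}.

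\begin{assumption}\label{ass}
The system \eqref{sys} is controllable and all eigenvalues of $A$ lie in the open unit disc.
\end{assumption}
This assumption is in force from now on. The transfer function $\Tc(z)=C(zI-A)^{-1}B+D$ then defines a bounded map $u\mapsto y$ on $\ell^2$, with $\widehat y(\theta)=\Tc(e^{i\theta})\widehat u(\theta)$, where $\widehat u(\theta)=\sum_ku_ke^{-ik\theta}$. The system is \emph{positive real} (d-PR) if $\Tc+\Tc^H\geq0$ on the unit circle, and \emph{bounded real} (d-BR) if $I-\Tc^H\Tc\geq0$ there. We add the word \emph{strictly} if these matrices are positive definite.

As in \cite[Definition 3.1]{CGHM}, a \emph{storage function} for a supply rate $s$ is any function $V:\dR^n\to[0,\infty)$ with $V(0)=0$ and
\begin{align}\label{diss}
V(Ax+Bu)-V(x)\leq s(u,Cx+Du)\quad\text{for all $x\in\dR^n$, $u\in\dR^m$.}
\end{align}
A storage function for $s_{imp}$ (resp.\ $s_{sca}$) exists if and only if (d-PR) (resp.\ (d-BR)) holds, and it can then be chosen as $V(x)=x^\top Xx$ with $X\geq0$, see \cite{Wil} and \cite[Section 3]{CGHM}. We study the following two conditions.
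\begin{itemize}
\setlength{\itemindent}{3em}
\item[(d-cPa)] There is a \emph{common storage function} for $s_{imp}$ and $s_{sca}$, i.e.\ a storage function for $s_{min}:=\min\{s_{imp},s_{sca}\}$.
\item[(d-cKYP)] There is a common storage function of the form $V(x)=x^\top Xx$.
\end{itemize}
The second condition says that the two KYP inequalities have a common solution $X\geq 0$. For observable systems this solution is positive definite \cite[Proposition 4.4]{CGHM}, so that it defines a common Hamiltonian. The first condition is characterized by Willems' argument with the required supply \cite{Wil}.

\begin{lemma}\label{lem:io}
Condition {\rm (d-cPa)} holds if and only if
\begin{align}\label{io}
\sum_{k\in\dZ}s_{min}(u_k,y_k)\geq0
\end{align}
for all finitely supported inputs $u$, or equivalently for all $u\in\ell^2$. In particular, it depends only on $\Tc$. If it holds, then the sum of $s_{min}$ over a period of any periodic trajectory is nonnegative.
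\end{lemma}
\begin{proof}
See Section~\ref{app:io}.
\end{proof}

\section{Common Hamiltonians of one-port systems}\label{sec:quad}
We begin with a system that is passive in both senses and has no common storage function.

\begin{example}\label{ex:first}
Let $y_k=\frac19(3u_k-4u_{k-1}+2u_{k-2})$. Then $|\Tc(e^{i\theta})|\leq1$ and $\re\Tc(e^{i\theta})=\frac19(2\cos\theta-1)^2\geq0$. The input with $(u_0,u_1,u_2)=(0,1,1)$ and $u_{k+3}=-u_k$ gives $(y_0,y_1,y_2)=\frac19(2,1,-1)$. The corresponding values of $s_{min}$ are $-\frac4{81},\frac29,-\frac29$, and they repeat. By Lemma~\ref{lem:io}, (d-cPa) fails.
\end{example}

Common quadratic storage functions are described by a classical condition, output strict passivity, see e.g.\ \cite{Sch}. The following elementary statement serves as our reference point.

\begin{proposition}\label{prop:quad}
Let $m=1$. Then {\rm (d-cKYP)} holds if and only if
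\begin{align}\label{disc}
\re\Tc(z)\geq|\Tc(z)|^2
\end{align}
for all $|z|=1$. Moreover, {\rm (d-cPa)} implies \eqref{disc} at the point $z=i$.
\end{proposition}
\begin{proof}
If \eqref{disc} holds on the unit circle, then $2\Tc-1$ is bounded real. Hence there is a quadratic storage function for $s_0:=\frac12(u^2-(2y-u)^2)$. It is a common one, because $s_{imp}-s_0=2y^2$ and $s_{sca}-s_0=(u-y)^2$.

Conversely, let $V(x)=x^\top Xx$ be a common storage function, let $|z|=1$, and put $\lambda=\Tc(z)$ and $\xi=(zI-A)^{-1}B\overline\lambda$. Then $A\xi+B\overline\lambda=z\xi$ and $C\xi+D\overline\lambda=|\lambda|^2$. We add the inequalities \eqref{diss} for the real and the imaginary part of $(\xi,\overline\lambda)$. Since $(z\xi)^HX(z\xi)=\xi^HX\xi$, this gives
\begin{align}\label{two}
0\leq s_{min}(\re\lambda,|\lambda|^2)+s_{min}(-\im\lambda,0).
\end{align}
The last term is zero, and the other one is nonnegative only if $\re\lambda\geq|\lambda|^2$.

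For $z=i$, the sequence $(x_k,u_k)=\re\big(i^k(\xi,\overline\lambda)\big)$ is a trajectory of period four, and the sum of $s_{min}$ over a period is twice the right-hand side of \eqref{two}. So in this case \eqref{two} follows from (d-cPa) alone.
\end{proof}

If $m=1$ and $n\leq1$, then the Nyquist curve $\{\Tc(z):|z|=1\}$ is a point or a circle with real center. In that case (d-PR) and (d-BR) imply \eqref{disc}, and all our conditions agree. The next section shows that they separate for $n=2$.

\section{Common storage functions near the boundary of positive realness}\label{sec:asym}
In this section $m=1$. For a strictly positive real $\Tc$, let $\gcom(\Tc)$ and $\gquad(\Tc)$ be the infima of all $\gamma>0$ for which $\Tc/\gamma$ satisfies (d-cPa) and (d-cKYP), respectively. By Proposition~\ref{prop:quad},
\begin{align}\label{gains}
\max_{|z|=1}|\Tc(z)|\leq\gcom(\Tc)\leq\gquad(\Tc)=\max_{|z|=1}\frac{|\Tc(z)|^2}{\re\Tc(z)}.
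\end{align}
In terms of the output $y$ of $\Tc$, the relevant supply rate is
\begin{align}\label{sg}
\gamma\, s_{min}\Big(u,\frac y\gamma\Big)=\min\Big\{2uy,\ \gamma u^2-\frac{y^2}{\gamma}\Big\}
=2uy-\Big(\frac{2y^2}{\gamma}-\gamma\Big(u-\frac y\gamma\Big)^2\Big)_+ .
\end{align}
It is continuous and nondecreasing in $\gamma$. Hence, by Lemma~\ref{lem:io}, $\Tc/\gamma$ satisfies (d-cPa) if and only if $\gamma\geq\gcom(\Tc)$.

We consider Nyquist curves that touch the imaginary axis at one pair of nonzero points. They are discrete-time versions of the minimum functions of network synthesis \cite{Bru}.

\begin{theorem}\label{thm:asym}
Let $\Mc$ be a proper real rational function with all poles in the open unit disc, and let $\omega\in(0,\pi)$. Suppose that $\re\Mc(e^{i\theta})>0$ for $\theta\in[0,\pi]\setminus\{\omega\}$ and that
\[
\re\Mc(e^{i\theta})=\kappa(\theta-\omega)^2+O(|\theta-\omega|^3),\quad\kappa>0,\qquad\Mc(e^{i\omega})=i\mu\neq0 .
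\]
Then, as $\nu\downarrow0$,
\[
\gquad(\Mc+\nu)\sim\frac{\mu^2}{\nu},\qquad
\gcom(\Mc+\nu)\sim\frac{2\mu^2}{\Psi(\nu)},\qquad\text{where}\quad
\Psi(\nu):=\min_{q=1,2,\ldots}\Big(q\nu+\frac{\kappa\sin^2(q\omega)}{q}\Big).
\]
\end{theorem}

The mechanism can be read off from \eqref{sg}. For large $\gamma$ the last term matters only at those times at which $u_k$ is almost zero and $y_k$ is not. Inputs that dissipate little are close to sinusoids of frequency $\omega$, and $\Psi$ is the least dissipation needed to get from one zero of such an input on the sampling grid to the next.

By Dirichlet's approximation theorem, for every integer $Q\geq1$ there is $q\leq Q$ with $|\sin(q\omega)|\leq\pi/Q$. The choice $Q=\lceil\nu^{-1/3}\rceil$ gives
\begin{align}\label{psi}
\nu\leq\Psi(\nu)=O(\nu^{2/3}),\qquad\text{and hence}\qquad\Psi(\nu)^2/\nu\to0 .
\end{align}
The following lemma makes the interpretation of $\Psi$ precise.

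\begin{lemma}\label{lem:chain}
Let $\eta\in(0,\frac12)$ and $\vartheta>0$. There is $\nu_0>0$ such that for all $\nu\in(0,\nu_0)$, all sets $Z\subseteq\dZ$ and all complex sequences $a\in\ell^2$, with $b_k:=e^{ik\omega}a_k$, we have
\[
\nu\|a\|^2+\kappa\|\nabla a\|^2+\vartheta\sum_{k\in Z}(\re b_k)^2\geq(1-\eta)\Psi(\nu)\sum_{k\in Z}|b_k|^2 .
\]
\end{lemma}
\begin{proof}
See Section~\ref{app:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Write $\Tc=\Mc+\nu$ and $\Psi=\Psi(\nu)$. The function $\nu|\Tc|^2/\re\Tc$ is at most $|\Tc|^2$ on the unit circle, equals $\mu^2+\nu^2$ at $e^{\pm i\omega}$, and tends to zero uniformly outside any neighborhood of these two points. With \eqref{gains} this proves the assertion on $\gquad$.

\emph{Lower bound for $\gcom$.} Let $q=q(\nu)$ attain the minimum in $\Psi$. Then $q\leq\Psi/\nu$, so $\sin^2(q\omega)\leq\Psi^2/(\kappa\nu)\to0$ by \eqref{psi}. Let $p$ be an integer nearest to $q\omega/\pi$, and put $\theta=\pi p/q$ and $\lambda=\Tc(e^{i\theta})$. Since $q|\theta-\omega|=\arcsin|\sin(q\omega)|$, we obtain $\theta\to\omega$ and
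\begin{align}\label{lam}
\lambda\to i\mu,\qquad q\re\lambda\sim\Psi .
\end{align}
In particular, $\theta\in(0,\pi)$ and $\im\lambda\neq0$ for small $\nu$. With $\gamma=\gcom(\Tc)$, consider the trajectory of period $2q$ given by
\[
u_k=\re(\zeta e^{ik\theta}),\quad y_k=\re(\lambda\zeta e^{ik\theta}),\qquad \zeta=i\,\frac{1-\overline\lambda/\gamma}{|1-\lambda/\gamma|}.
\]
We have $2u_ky_k=\re\lambda+\re(\lambda\zeta^2e^{2ik\theta})$, which sums to $2q\re\lambda$ over a period. For $k=0$ and $k=q$ we have $u_k=y_k/\gamma$ and $|y_k|=|\im\lambda|/|1-\lambda/\gamma|$. Thus Lemma~\ref{lem:io} and \eqref{sg} yield
\[
0\leq2q\re\lambda-\frac{4(\im\lambda)^2}{\gamma|1-\lambda/\gamma|^2}.
\]
By \eqref{lam} this means $\gamma|1-\lambda/\gamma|^2\geq(2\mu^2+o(1))/\Psi$. Since $|\lambda|\leq\gamma$ by \eqref{gains}, it follows that $\gamma\to\infty$. Therefore $|1-\lambda/\gamma|\to1$ and $\liminf\gamma\Psi\geq2\mu^2$.

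\emph{Upper bound for $\gcom$.} Fix $\eta\in(0,\frac12)$ and a closed interval $J\subset(0,\pi)$ with center $\omega$ on which
\[
\re\Mc(e^{i\theta})\geq(1-\eta)\kappa|e^{i(\theta-\omega)}-1|^2 .
\]
Let $u\in\ell^2$ be a real input and let $y$ be the output of $\Tc$. Define the complex sequence $b$ by $\widehat b=2\widehat u$ on $J$ and $\widehat b=0$ on $[-\pi,\pi]\setminus J$, and put
\[
a_k=e^{-ik\omega}b_k,\qquad r=u-\re b,\qquad \widetilde r=y-\re(i\mu b).
\]
Parseval's identity gives
\begin{align}\label{energy}
\Ec:=\sum_k2u_ky_k=\frac2\pi\int_0^\pi\re\Tc(e^{i\theta})\,|\widehat u(\theta)|^2\,d\theta\geq(1-\eta)\big(\nu\|a\|^2+\kappa\|\nabla a\|^2\big).
\end{align}
On $J$, the transforms of the real sequences $r$ and $\widetilde r$ are $0$ and $(\Tc-i\mu)\widehat u$, and $|\Tc-i\mu|^2=O(\nu^2+(\theta-\omega)^2)=O(\re\Tc)$. On $[0,\pi]\setminus J$ they are $\widehat u$ and $\Tc\widehat u$, and $\re\Tc$ is bounded away from zero. Hence there is $K>0$, independent of $u$ and of $\nu\in(0,1]$, with
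\begin{align}\label{rest}
\|r\|^2+\|\widetilde r\|^2\leq K\Ec .
\end{align}
We now set
\[
c_\eta=\frac{1+\eta}{1-\eta}\Big(\frac1{1-\eta}+2\eta\Big),\qquad\gamma=\frac{2(1+\eta)c_\eta\mu^2}{\Psi}.
\]
Let $Z$ be the set of times at which the last term in \eqref{sg} is nonzero, and let $Y=\sum_{k\in Z}y_k^2$. By Lemma~\ref{lem:io} and \eqref{sg}, the inequality $\gcom(\Tc)\leq\gamma$ follows if $2Y/\gamma\leq\Ec$ for every $u$.

For $k\in Z$ we have $|u_k|\leq3|y_k|/\gamma$, and so $(\re b_k)^2\leq18y_k^2/\gamma^2+2r_k^2$. Lemma~\ref{lem:chain} with $\vartheta=\eta/K$, together with \eqref{energy} and \eqref{rest}, gives for small $\nu$
\[
(1-\eta)\Psi\sum_{k\in Z}|b_k|^2\leq\Big(\frac1{1-\eta}+2\eta\Big)\Ec+\frac{18\vartheta}{\gamma^2}\,Y .
\]
Since $y_k^2\leq(1+\eta)\mu^2|b_k|^2+(1+\eta^{-1})\widetilde r_k^{\,2}$, a second use of \eqref{rest} leads to
\[
\Psi Y\leq\big(c_\eta\mu^2+O(\Psi)\big)\Ec+O(\Psi^2)\,Y,
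\]
where the implied constants do not depend on $u$ or $\nu$. As $\Psi\to0$, we obtain $\Psi Y\leq(1+\eta)c_\eta\mu^2\Ec$ for all $u$ once $\nu$ is small enough. This is the inequality $2Y/\gamma\leq\Ec$. Letting $\eta\downarrow0$ gives $\limsup\gcom(\Tc)\Psi\leq2\mu^2$.
\end{proof}

Recall that a real number $\alpha$ is \emph{badly approximable} if $|\alpha-p/q|\geq c/q^2$ for some $c>0$ and all fractions $p/q$. Every quadratic irrational has this property.

\begin{corollary}\label{cor:thomae}
Under the assumptions of Theorem~\ref{thm:asym},
\[
\lim_{\nu\downarrow0}\frac{\gcom(\Mc+\nu)}{\gquad(\Mc+\nu)}=
\begin{cases}2/q&\text{if $\omega/\pi=p/q$ in lowest terms,}\\ 0&\text{if $\omega/\pi$ is irrational.}\end{cases}
\]
If $\omega/\pi$ is badly approximable, then $\nu^{3/4}\gcom(\Mc+\nu)$ stays between two positive constants as $\nu\downarrow0$.
\end{corollary}
\begin{proof}
Since $\Psi\to0$, a fixed $q'$ with $\sin(q'\omega)\neq0$ is not a minimizer for small $\nu$. Hence $\Psi=q\nu$ for small $\nu$ in the rational case, and $\Psi/\nu\to\infty$ in the irrational case.

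In the badly approximable case, $|\sin(q\omega)|\geq c/q$ for some $c>0$ and all $q$. Thus $\Psi\geq\min_q(q\nu+\kappa c^2q^{-3})$, which is at least a positive multiple of $\nu^{3/4}$. Dirichlet's theorem with $Q=\lceil\nu^{-1/4}\rceil$ provides $q\leq Q$ with $|\sin(q\omega)|\leq\pi/Q$. This $q$ is at least $cQ/\pi$, and therefore $\Psi=O(\nu^{3/4})$.
\end{proof}

In particular, both inequalities in \eqref{gains} can be off by an arbitrarily large factor for the same system. The next corollary shows that the KYP inequalities have no substitute.

\begin{corollary}\label{cor:semialg}
The set of all $(t_0,t_1,t_2)\in\dR^3$ for which $y_k=t_0u_k+t_1u_{k-1}+t_2u_{k-2}$ satisfies {\rm (d-cPa)} is not semialgebraic. In particular, for $m=1$ and $n=2$, condition {\rm (d-cPa)} is not equivalent to the solvability of a finite system of linear or polynomial matrix inequalities whose data depend semialgebraically on $(A,B,C,D)$.
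\end{corollary}
\begin{proof}
For $c=\cos\omega\in(0,1)$ let $\Mc_c(z)=2c^2+1-4cz^{-1}+z^{-2}$. Then $\re\Mc_c(e^{i\theta})=2(\cos\theta-c)^2$, so Theorem~\ref{thm:asym} applies with $\kappa=2\sin^2\omega$ and $\mu=\sin2\omega$. If the set were semialgebraic, then so would be the function $(c,\nu)\mapsto\gcom(\Mc_c+\nu)$ and the set
\[
\Big\{c\in(0,1):\lim_{\nu\downarrow0}\nu\,\gcom(\Mc_c+\nu)>0\Big\}=\big\{\cos\pi\alpha:\alpha\in\dQ\cap(0,\tfrac12)\big\}.
\]
But a semialgebraic subset of $\dR$ cannot be countably infinite.
\end{proof}

\begin{remark}
The relative weight of the two supply rates is the one for which the external Cayley transform exchanges them. It is also the most favorable one in Theorem~\ref{thm:asym}. If $s_{imp}$ is replaced by $\tau s_{imp}$ with a fixed $\tau>0$, then after division by $\tau$ the last term of \eqref{sg} becomes $\big((\tau+\tau^{-1})y^2/\gamma-(\gamma/\tau)(u-\tau y/\gamma)^2\big)_+$. The same proof then gives the constant $\tau+\tau^{-1}$ in place of $2$ in the formula for $\gcom$.
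\end{remark}

The relations obtained so far are collected in Figure~\ref{fig}.

\begin{figure}[htbp]
\[
\boxed{\eqref{disc}\text{ for all }|z|=1}\ \Longleftrightarrow\ \boxed{\text{(d-cKYP)}}\ \Longrightarrow\ \boxed{\text{(d-cPa)}}\ \Longrightarrow\ \boxed{\text{(d-PR) and (d-BR)}}
\]
\caption{Implications for one-port systems under Assumption~\ref{ass}. For $n=2$, the converse of the middle arrow fails by Corollary~\ref{cor:thomae}, and that of the last arrow fails by Example~\ref{ex:first}.}
\label{fig}
\end{figure}

\section{Dependence on the step size of the Tustin discretization}\label{sec:tustin}
In this section $\Gc$ is a scalar proper real rational function with all poles in the open left half-plane. Its Tustin discretization with step size $h>0$ has the transfer function
\[
\Tc_h(z)=\Gc\Big(\frac2h\,\frac{z-1}{z+1}\Big),\qquad\text{so that}\qquad\Tc_h(e^{i\theta})=\Gc\Big(\frac{2i}h\tan\frac\theta2\Big),
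\]
see \cite[Section 6]{CGHM}. All $\Tc_h$ have the same Nyquist curve. Hence (d-PR), (d-BR) and, by Proposition~\ref{prop:quad}, also (d-cKYP) do not depend on $h$. It turns out that a common storage function exists for all step sizes only when a quadratic one does.

\begin{proposition}\label{prop:tustin}
The function $\Tc_h$ satisfies {\rm (d-cPa)} for every $h>0$ if and only if it satisfies {\rm (d-cKYP)} for one, and hence for every, $h>0$.
\end{proposition}
\begin{proof}
We have $\Tc_h(i)=\Gc(2i/h)$. If (d-cPa) holds for all $h$, then the last statement of Proposition~\ref{prop:quad} gives $\re\Gc\geq|\Gc|^2$ on the positive imaginary axis. By symmetry and continuity, \eqref{disc} holds on the unit circle. The converse is clear.
\end{proof}

Every one-port transfer function under Assumption~\ref{ass} is of the form $\Tc_h$. So \eqref{disc} is the weakest sufficient condition for (d-cPa) that depends only on the Nyquist curve. When it fails, the set of admissible step sizes can have arbitrarily many components.

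\begin{example}
Let $\Gc_0(s)=(9s^2+2s+1)/(s+1)^2$, for which
\[
\re\Gc_0(i\Omega)=\frac{(1-3\Omega^2)^2}{(1+\Omega^2)^2},\qquad\Gc_0(i/\sqrt3)=i\mu\neq0 .
\]
Its discretization with step size $h$ satisfies the assumptions of Theorem~\ref{thm:asym} with $\omega(h)=2\arctan(h/(2\sqrt3))$ and with this $\mu$. Given $N\geq2$, choose $h_1<\dots<h_N$ such that $\omega(h_j)/\pi$ is rational for odd $j$ and irrational for even $j$. Let $q$ be the largest denominator that occurs, and put
\[
\Gc=\frac{q\nu}{\mu^2}\,(\Gc_0+\nu).
\]
For small $\nu>0$, all discretizations of this second-order system are strictly positive real and strictly bounded real. By Theorem~\ref{thm:asym} and Corollary~\ref{cor:thomae}, for small $\nu$ the one with step size $h_j$ has a common storage function if and only if $j$ is even.
\end{example}

\section{Undecidability for multiport systems}\label{sec:undec}
Corollary~\ref{cor:semialg} leaves room for a test that is not algebraic. In this section we exclude such a test for systems with many ports. We consider
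\begin{align}\label{ma}
y_k=Du_k+Cu_{k-1},
\end{align}
which is \eqref{sys} with $A=0$ and $B=I_m$ and satisfies Assumption~\ref{ass}.

\begin{theorem}\label{thm:undec}
Let $m=867$. No algorithm decides, for given $C,D\in\dQ^{m\times m}$, whether \eqref{ma} satisfies {\rm (d-cPa)}. This remains true if the system is known to be strictly positive real and strictly bounded real.
\end{theorem}

We have not tried to minimize $m$. The first step of the proof shows that the two supply rates $s_1:=s_{imp}$ and $s_2:=s_{sca}$ can imitate any two quadratic forms. For quadratic forms $\varphi_1,\varphi_2$ on $\dR^d\times\dR^d$ and a sequence $\sigma\in\{1,2\}^{\dZ}$ we write
\[
\Phi_\sigma(v)=\sum_{k\in\dZ}\varphi_{\sigma_k}(v_k,v_{k-1}),\qquad v\in\ell^2 .
\]
We call $\Phi_\sigma$ \emph{coercive} if $\Phi_\sigma(v)\geq c\|v\|^2$ for some $c>0$ and all $v$.

\begin{proposition}\label{prop:embed}
From forms $\varphi_1,\varphi_2$ with rational coefficients one can compute a system \eqref{ma} with rational coefficients and $m=17d$ that satisfies {\rm (d-cPa)} if and only if $\Phi_\sigma\geq0$ for all $\sigma$. If $\Phi_\sigma$ is coercive for the two constant sequences $\sigma$, then this system is strictly positive real and strictly bounded real.
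\end{proposition}
\begin{proof}
Let $Q_j$ be the symmetric matrix of $\varphi_j$, and define
\begin{align*}
R_1&=\diag\big(\tfrac25I_d,\tfrac25I_d\big)-\varepsilon Q_1,&P&=\tfrac37(4R_2-3R_1),\\
R_2&=\diag\big(\tfrac{11}{25}I_d,\tfrac25I_d\big)-\varepsilon Q_2,&P'&=\tfrac8{21}(4R_1-3R_2).
\end{align*}
Then
\begin{align}\label{PP}
P+\tfrac32P'=R_1,\qquad\tfrac43P+\tfrac98P'=R_2 .
\end{align}
The matrices $P$ and $P'$ are positive definite for $\varepsilon=0$, so we can find a rational $\varepsilon>0$ for which they still are. A rational $LDL^\top$ factorization and the four-square theorem give $H,H'\in\dQ^{8d\times2d}$ with $P=H^\top H$ and $P'=H'^\top H'$. We split the input as $u_k=(v_k,w_k,w_k')\in\dR^d\times\dR^{8d}\times\dR^{8d}$, put $\xi_k=(v_k,v_{k-1})$, and define
\[
y_k=\big(\tfrac25v_k,\ \tfrac12w_k+H\xi_k,\ \tfrac13w_k'+H'\xi_k\big).
\]
The first block contributes $\frac45\|v_k\|^2$ to $s_1$ and $\frac{21}{25}\|v_k\|^2$ to $s_2$. For the other two we use, with $\delta=\frac12$ and $\delta=\frac13$, the identities
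\begin{align*}
s_1(w,\delta w+c)&=2\delta\Big\|w+\frac c{2\delta}\Big\|^2-\frac{\|c\|^2}{2\delta},&
s_2(w,\delta w+c)&=(1-\delta^2)\Big\|w-\frac{\delta c}{1-\delta^2}\Big\|^2-\frac{\|c\|^2}{1-\delta^2}.
\end{align*}
Together with \eqref{PP} they give
\[
s_j(u_k,y_k)=\varepsilon\varphi_j(v_k,v_{k-1})+\tfrac25\big(\|v_k\|^2-\|v_{k-1}\|^2\big)+\rho_{j,k},
\]
where $\rho_{j,k}\geq0$ is the sum of the two completed squares. The middle term does not depend on $j$ and telescopes, so that
\begin{align}\label{sum}
\sum_ks_{\sigma_k}(u_k,y_k)=\varepsilon\Phi_\sigma(v)+\sum_k\rho_{\sigma_k,k}.
\end{align}
For given $\sigma$ and $v\in\ell^2$ we can choose $w,w'\in\ell^2$ such that the last sum vanishes. The minimum of the left-hand side over $\sigma$ is the sum in \eqref{io}, so the first assertion follows from Lemma~\ref{lem:io}. If $\sigma$ is constant and $\Phi_\sigma$ is coercive, then the right-hand side of \eqref{sum} controls $\|v\|^2$ and, through the squares, also $\|w\|^2+\|w'\|^2$. Parseval's identity gives the second assertion.
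\end{proof}

The second step uses the following result of \cite{CHHN}: \emph{it is undecidable whether, for two given matrices $N_1,N_2\in\dZ^{9\times9}$, some product $N_{j_l}\cdots N_{j_1}$ has a zero in its upper left corner.} The empty product has the corner entry $1$ and may be included.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We first encode the products by words in the letters $1,2$. Let $\widetilde N_j=\diag(N_j,1)$, and let $\pi_1,\pi_{10}$ be the first and the last coordinate function on $\dR^{10}$. For $v=(z_0,\dots,z_4,o)\in(\dR^{10})^5\times\dR=\dR^{51}$ define
\begin{align*}
A_1v&=\big(0,\ z_0,\ z_1,\ 0,\ z_3,\ \pi_1(z_2)+\pi_1(z_4)+\pi_{10}(z_4)\big),\\
A_2v&=\big(0,\ 0,\ 0,\ z_2+\widetilde N_1z_3+\widetilde N_2z_4,\ 0,\ \pi_1(z_0)\big).
\end{align*}
Let $\beta$, $\alpha$ and $e$ be the first, the tenth and the last unit vector of $\dR^{51}$. Note that $A_1e=A_2e=0$. For a word $\mathsf w=j_1\dots j_l$ put
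\[
f(\mathsf w)=e^\top A_{j_l}\cdots A_{j_1}\alpha,\qquad g(\mathsf w)=e^\top A_{j_l}\cdots A_{j_1}\beta .
\]
Let $\Lc=112\{2,12\}^*11$ be the set of words that consist of $112$, a finite sequence of blocks $2$ and $12$, and $11$. A vector that occupies only one of the six components of $v$ is mapped to another such vector. Following it along a word, one finds:
\begin{itemize}
\item for $\mathsf w\in\Lc$ we have $f(\mathsf w)=1$, and $g(\mathsf w)$ is the corner entry of the product in which each block $2$ contributes $N_1$ and each block $12$ contributes $N_2$;
\item for $\mathsf w\in\{2,111\}$ we have $f(\mathsf w)=0$ and $g(\mathsf w)=1$;
\item outside $\Lc':=\Lc\cup\{2,111\}$, both $f$ and $g$ vanish.
\end{itemize}
The words in $\Lc$ begin with $112$, end with $211$, and contain $11$ only at their two ends. Hence no word of $\Lc'$ is a proper prefix or a proper suffix of another.

Next we define the forms. Choose a rational $t>0$ with $t^2(\|A_j\|^2+1)<1$ for $j=1,2$. Then
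\[
S_j=I-t^2A_jA_j^\top+t^2(\alpha\alpha^\top-\beta\beta^\top)
\]
is positive definite, and we put
\[
\varphi_j(v,v')=(v-tA_jv')^\top S_j^{-1}(v-tA_jv')-(e^\top v)^2 .
\]
For fixed $\sigma$, consider the operators on $\ell^2$ given by
\[
(\mathbf Av)_k=tA_{\sigma_k}v_{k-1},\qquad(\mathbf Sv)_k=S_{\sigma_k}v_k,\qquad(\mathbf Ev)_k=e^\top v_k,\qquad\mathbf L=I-\mathbf A .
\]
Since $\|\mathbf A\|<1$, the operator $\mathbf L$ is invertible, and $\Phi_\sigma(v)=\|\mathbf S^{-1/2}\mathbf Lv\|^2-\|\mathbf Ev\|^2$. With $\mathbf O=\mathbf E\mathbf L^{-1}\mathbf S^{1/2}$, it follows that $\Phi_\sigma\geq0$ if and only if $\|\mathbf O\|\leq1$, and that $\Phi_\sigma$ is coercive if $\|\mathbf O\|<1$.

We compute $\mathbf O\mathbf O^*$. Expanding $I=(\mathbf L+\mathbf A)(\mathbf L+\mathbf A)^*$ gives
\[
\mathbf L^{-1}(I-\mathbf A\mathbf A^*)(\mathbf L^{-1})^*=I+\mathbf L^{-1}\mathbf A+(\mathbf L^{-1}\mathbf A)^* .
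\]
The operator $\mathbf A\mathbf A^*$ is block diagonal with the blocks $t^2A_{\sigma_k}A_{\sigma_k}^\top$, and we have $\mathbf A\mathbf E^*=0$ and $\mathbf E\mathbf E^*=I$. Therefore
\[
\mathbf O\mathbf O^*=I+\mathbf F\mathbf F^*-\mathbf G\mathbf G^*,
\]
where $\mathbf F=t\mathbf E\mathbf L^{-1}\alpha$ and $\mathbf G=t\mathbf E\mathbf L^{-1}\beta$ act on scalar sequences. By the Neumann series these operators are strictly lower triangular, with the entries
\[
\mathbf F_{kl}=t^{k-l+1}f(\sigma_{l+1}\dots\sigma_k),\qquad\mathbf G_{kl}=t^{k-l+1}g(\sigma_{l+1}\dots\sigma_k),\qquad l<k .
\]
At most one word of $\Lc'$ begins, and at most one ends, at any position of $\sigma$. Hence $\mathbf O\mathbf O^*$ is diagonal. Its $k$th entry is
\[
1+t^{2|\mathsf w|+2}\big(f(\mathsf w)^2-g(\mathsf w)^2\big)
\]
if a word $\mathsf w\in\Lc'$, of length $|\mathsf w|$, ends at position $k$, and it is $1$ otherwise.

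Every word occurs in some $\sigma$, and $g$ takes integer values. So $\Phi_\sigma\geq0$ for all $\sigma$ if and only if no product of $N_1,N_2$ has a zero corner entry. If $\sigma$ is constant, then the word $111$ or the word $2$ ends at every position, and $\|\mathbf O\|<1$. Proposition~\ref{prop:embed} with $d=51$ completes the reduction.
\end{proof}

It follows that polynomial storage functions, or piecewise quadratic ones with finitely many semialgebraic pieces, are not sufficient either.

\begin{corollary}
There is a strictly positive real and strictly bounded real system \eqref{ma} with rational coefficients that has a common storage function, but no semialgebraic one.
\end{corollary}
\begin{proof}
If (d-cPa) fails, then by continuity some finitely supported rational input violates \eqref{io}, and enumeration finds it. If a semialgebraic common storage function exists, this can be detected as well. One enumerates all first-order formulas with parameters and decides for each whether it defines the graph of such a function for some real values of the parameters. If the corollary were false, then one of these two procedures would stop for every strictly positive real and strictly bounded real system \eqref{ma}. This contradicts Theorem~\ref{thm:undec}.
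\end{proof}

\section{Conclusion}
We have studied storage functions that serve the impedance and the scattering supply rate at once. For each supply rate alone, quadratic storage functions suffice, the KYP inequality and the Nyquist curve decide passivity, and the step size of the Tustin discretization plays no role. For common storage functions all of these statements fail with one port and two states. Near a nondegenerate boundary point of positive realness the loss is given by an exact asymptotic formula, and with sufficiently many ports the problem is undecidable. We do not know whether it is decidable for one port, or what replaces Theorem~\ref{thm:asym} when the real part vanishes at several frequencies.

\section*{Glossary}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Abbreviation & Meaning & Defined in\\ \hline\hline
d-PR, d-BR & positive real, bounded real & Section~\ref{sec:prelim}\\ \hline
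d-cPa & a common storage function exists & Section~\ref{sec:prelim}\\ \hline
d-cKYP & a common quadratic storage function exists & Section~\ref{sec:prelim}\\ \hline
$\gcom$, $\gquad$ & least attenuation that gives d-cPa, d-cKYP & Section~\ref{sec:asym}\\ \hline
\end{tabular}
\end{center}

\appendix
\section{Proofs from Sections~\ref{sec:prelim} and~\ref{sec:asym}}

\subsection{Proof of Lemma~\ref{lem:io}}\label{app:io}
Let $V$ be a common storage function. Summing \eqref{diss} over a period gives the last assertion. For a finitely supported input, summing \eqref{diss} from the zero state gives $\sum_{k<N}s_{min}(u_k,y_k)\geq V(x_N)\geq0$, and $N\to\infty$ yields \eqref{io}. Since
\[
|s_{min}(w)-s_{min}(w')|\leq(\|w\|+\|w'\|)\|w-w'\|,\qquad w,w'\in\dR^{2m},
\]
the sum in \eqref{io} is continuous on $\ell^2$, and the inequality extends to all $u\in\ell^2$.

Conversely, assume \eqref{io}. Let $V(x)$ be the infimum of $\sum_{k<0}s_{min}(u_k,y_k)$ over all finitely supported inputs that steer the zero state to $x_0=x$. Such inputs exist by controllability. We may take $u_k=0$ for $k\geq0$, and then $s_{min}(u_k,y_k)=-\|y_k\|^2\leq0$ for these $k$. So \eqref{io} implies $V\geq0$, and the zero input shows that $V(0)=0$. Appending one step to a steering input and shifting time gives \eqref{diss}. \qed

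\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Let $j\in Z$ and let $j+q$ be the next element of $Z$. If there is none, we put $q=\infty$ and $b_{j+q}=0$. Define
\[
\Delta=\sum_{j\leq k<j+q}|a_{k+1}-a_k|^2,\quad
R=\kappa\Delta+\frac\vartheta2\big((\re b_j)^2+(\re b_{j+q})^2\big),\quad
I_j=\nu\sum_{j\leq k<j+q}|a_k|^2+R .
\]
The sum of all $I_j$ is at most the left-hand side of the asserted inequality. It therefore suffices to prove $I_j\geq(1-\eta)\Psi|a_j|^2$ for all $\nu$ below a bound that does not depend on $a$, $Z$ or $j$. By homogeneity we may assume $|a_j|=1$, and we may also assume $I_j<\Psi$.

Let $L=\lceil2\Psi/\nu\rceil\leq3\Psi/\nu$. For $0\leq k-j\leq\min\{q,L\}$, the Cauchy--Schwarz inequality gives
\[
|a_k-a_j|^2\leq L\Delta\leq\frac{3\Psi^2}{\kappa\nu},
\]
which tends to zero by \eqref{psi}. For small $\nu$ we thus have $|a_k|^2\geq1-\eta$ for these $k$. If $q\geq L$, then $I_j\geq(1-\eta)\nu L\geq\Psi$, contrary to our assumption. Hence $q<L$ and
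\begin{align}\label{Ij}
I_j\geq(1-\eta)q\nu+R .
\end{align}
The numbers $b_j$ and $b':=e^{iq\omega}b_j$ have modulus one, and $|b'-b_{j+q}|=|a_j-a_{j+q}|\leq\sqrt{q\Delta}$. Therefore
\[
|\sin(q\omega)|=|\im(b'\overline{b_j})|\leq|\re b_j|+|\re b'|\leq|\re b_j|+|\re b_{j+q}|+\sqrt{q\Delta}.
\]
By the Cauchy--Schwarz inequality, $\sin^2(q\omega)\leq(4/\vartheta+q/\kappa)R$, that is,
\begin{align}\label{R}
R\geq\frac{\kappa\sin^2(q\omega)}{q+4\kappa/\vartheta}.
\end{align}
If $q\geq4\kappa/(\eta\vartheta)$ or $\sin(q\omega)=0$, then \eqref{R} gives $R\geq(1-\eta)\kappa\sin^2(q\omega)/q$, and \eqref{Ij} yields $I_j\geq(1-\eta)\Psi$. For the finitely many remaining values of $q$, the right-hand side of \eqref{R} is at least a positive constant that does not depend on $\nu$. Since $R\leq I_j<\Psi$ and $\Psi\to0$, these values do not occur for small $\nu$. \qed

\end{document}
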